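# A Short Proof of the Fenchel-type Duality Theorem in Discrete Convex Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota's Fenchel-type duality theorem is a min-max formula for an integer-valued M-convex function and an integer-valued M-concave function on the integer lattice. It holds whenever the primal or the dual problem is feasible, and a finite optimum is attained at integer points on both sides. We prove the theorem, with unbounded effective domains allowed, directly from the exchange axiom. The main step is a minimal-set argument that separates two disjoint M-convex sets. The proof uses no auxiliary graph, submodular function or convex extension, and it quotes no other duality theorem. Part I contains the whole proof. Part II adds short proofs of the conjugacy between integer-valued M- and L-convex functions and, under the original feasibility assumptions, of the separation theorems and the strong Lagrange duality.

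**Keywords:** discrete convex analysis, M-convex function, L-convex function, Fenchel duality, discrete separation theorem

# Part I: Duality

## 1 Introduction

In continuous optimization, Fenchel's theorem converts the minimization of a convex function minus a concave function into a maximization involving their conjugates. This paper concerns its lattice version, due to Murota [11], [12].

Let $V$ be a nonempty finite set. Let $f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ and $g:\mathbf Z^V\to\mathbf Z\cup\{-\infty\}$ have nonempty effective domains $\operatorname{dom}f$ and $\operatorname{dom}g$, the sets on which they are finite. For $p\in\mathbf Z^V$ put

$$f^\bullet(p)=\sup_{x\in\mathbf Z^V}\{\langle p,x\rangle-f(x)\},\qquad g^\circ(p)=\inf_{x\in\mathbf Z^V}\{\langle p,x\rangle-g(x)\}.$$

The formula in question is

$$\inf_{x\in\mathbf Z^V}\{f(x)-g(x)\}=\sup_{p\in\mathbf Z^V}\{g^\circ(p)-f^\bullet(p)\},\tag{1.1}$$

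under the feasibility assumption

$$\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset\quad\text{or}\quad\operatorname{dom}f^\bullet\cap\operatorname{dom}g^\circ\ne\emptyset.\tag{1.2}$$

Extendability of $f$ and $-g$ to convex functions does not suffice. Write $\delta_A$ for the function equal to $0$ on $A$ and $+\infty$ elsewhere.

**Example 1.1** Let $A=\{(0,0),(1,1)\}$, $B=\{(1,0),(0,1)\}$, $f=\delta_A$ and $g=-\delta_B$. The two sides of (1.1) are $+\infty$ and $0$. □

The appropriate hypothesis is an exchange axiom that goes back to the valuated matroids of Dress–Wenzel [2]. Let $\chi_X$ be the characteristic vector of $X\subseteq V$, and let $\chi_v=\chi_{\{v\}}$. Let $\operatorname{supp}^+(z)$ and $\operatorname{supp}^-(z)$ be the sets of positive and negative coordinates of $z$. A function $f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ with $\operatorname{dom}f\neq\emptyset$ is *M-convex* if it satisfies:

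**(M-EXC)** Whenever $x,y\in\operatorname{dom}f$ and $u\in\operatorname{supp}^+(x-y)$, some $v\in\operatorname{supp}^-(x-y)$ satisfies

$$f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)\le f(x)+f(y).$$

A function $g$ is *M-concave* if $-g$ is M-convex. The central duality theorem of [12], Theorem 5.2 there, asserts (1.1) for M-convex $f$ and M-concave $g$ satisfying (1.2).

The earlier proofs known to us follow three routes.

- **Exchange graphs.** The proof in [12] cancels negative cycles in a submodular flow problem. It performs many exchanges at once, and justifies this through weighted bipartite matching, the unique-min condition and the no-shortcut lemma. Disjoint effective domains are treated separately, using the description of M-convex sets by submodular functions and Frank's separation theorem [5]. Murota's simplified proof of the optimality criterion [14] works with successive shortest paths.
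- **Convex extensions.** Fujishige–Murota [7] reduce discrete separation to ordinary separation; see also [13, Chapter 8]. This needs convex extensions and integrality theorems for the associated polyhedra.
- **Convolution.** One may first prove that infimal convolution preserves M-convexity [9], [11], and then find an integer subgradient of the convolution. Lang–Yang [10] take this route for finite domains and general unimodular exchange systems.

Our proof needs none of these tools. Take an optimal dual vector $p$, and consider the minimizers of $f-\langle p,\cdot\rangle$ and the maximizers of $g-\langle p,\cdot\rangle$. If the two sets meet, (1.1) follows. If they do not, a vector $\pm\chi_X$ separates them, and adding it to $p$ improves the dual objective.

This outline is familiar from weighted matroid intersection (Frank [4], [6]) and from auctions (Gul–Stacchetti [8], Ausubel [1]). Yokote [17] explicitly obtains the direction of a price change from the separation theorem for sets. That theorem, however, is a form of Edmonds' intersection theorem [3], and it carries the difficulty. Our contribution is a direct argument for it: after the two sets are suitably ordered, *any minimal set that meets the positive support of every difference vector separates them*. A single exchange at an extremal pair proves this. Together with the local optimality criterion, it gives the full theorem.

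Section 2 proves two elementary lemmas, and Section 3 proves the duality theorem. Sections 4 and 5, which are not needed for that proof, treat conjugacy and other forms of the duality in [12].

## 2 Preliminaries on M-convex Functions

We write $x(X)=\sum_{v\in X}x(v)$, $\|x\|=\sum_{v\in V}|x(v)|$ and $f[-p](x)=f(x)-\langle p,x\rangle$. Vectors are integral, and finite function values are integers, except in Remark 6.1. In particular, every finite infimum or supremum is attained.

A set $A\subseteq\mathbf Z^V$ is *M-convex* (an integral base set in [12]) if $\delta_A$ is M-convex. This means that $A$ is nonempty and satisfies:

**(B-EXC)** Whenever $x,y\in A$ and $u\in\operatorname{supp}^+(x-y)$, some $v\in\operatorname{supp}^-(x-y)$ has both $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$ in $A$.

Three facts follow at once from the definitions, for an M-convex function $f$.

1. The function $f[-p]$ is M-convex. So is the restriction of $f$ to a box meeting $\operatorname{dom}f$, since the two new points in (M-EXC) lie coordinatewise between $x$ and $y$.
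2. The set $\operatorname{dom}f$ is M-convex, and so is $\operatorname{argmin}f$ if it is nonempty.
3. The sum $x(V)$ is constant on an M-convex set. Indeed, an exchange moves one of two distinct points closer to the other without changing its sum.

**Lemma 2.1** *Let $f$ be M-convex. If $x\in\operatorname{dom}f$ is not a minimizer, then $f(x-\chi_u+\chi_v)<f(x)$ for some $u,v\in V$.*

(Proof) Choose $y$ with $f(y)<f(x)$ and $\|x-y\|$ minimum. Since $x\neq y$ and $x(V)=y(V)$, there is $u\in\operatorname{supp}^+(x-y)$. Take $v$ from (M-EXC). The point $y+\chi_u-\chi_v$ is closer to $x$ than $y$ is, so its value is at least $f(x)$. Hence $f(x-\chi_u+\chi_v)\le f(y)<f(x)$. □

**Lemma 2.2** *Let $f$ be M-convex and bounded below, and let $q=\pm\chi_X$ with $X\subseteq V$. For every $x\in\operatorname{dom}f$ there is $a\in\operatorname{argmin}f$ with $f[-q](a)\le f[-q](x)$.*

(Proof) Starting at $x$, apply Lemma 2.1 until a minimizer $a$ is reached. Each step lowers $f$ by at least one and changes $\langle q,\cdot\rangle$ by at most one. □

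**Remark 2.1** Both lemmas are known. The first is the local optimality criterion [12, Theorem 4.6], and the second is essentially [12, (4.60)]. □

## 3 Fenchel-type Duality

### 3.1 Separation of M-convex sets

**Lemma 3.1** *Let $A$ and $B$ be disjoint M-convex sets. There is $q=\pm\chi_X$, with $X\subseteq V$, such that $\langle q,x-y\rangle\ge1$ for all $x\in A$ and $y\in B$.*

(Proof) Put $D=\{x-y\mid x\in A,\ y\in B\}$. The sum $z(V)$ is constant on $D$. Interchanging $A$ and $B$ only changes the sign of $q$, so we may assume that this constant is nonnegative. As $0\notin D$, every $z\in D$ has a positive coordinate. Let $X$ be an inclusion-minimal set such that

$$X\cap\operatorname{supp}^+(z)\ne\emptyset\qquad(z\in D).\tag{3.1}$$

We show that $z(X)\ge1$ for all $z\in D$.

Suppose not. Among the vectors $z\in D$ with $z(X)\le0$, let $D_0$ be the set of those minimizing

$$e(z)=\sum_{v\in X}\max(z(v),0).$$

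Take a member of $D_0$. It has a positive coordinate in $X$ by (3.1), and hence a negative coordinate $w\in X$. Fix this $w$. By the minimality of $X$, there are $x'\in A$ and $y'\in B$ with

$$x'-y'\le0\quad\text{on }X\setminus\{w\}.$$

Among the pairs $(x,y)\in A\times B$ whose difference $z=x-y$ satisfies $z\in D_0$ and $z(w)<0$, choose one minimizing $\|x-x'\|+\|y-y'\|$.

By (3.1), $z(u)>0$ for some $u\in X$. Then $u\ne w$, so $x(u)-y(u)>0\ge x'(u)-y'(u)$. Thus $x(u)>x'(u)$ or $y'(u)>y(u)$. In the first case, use (B-EXC) for $x,x'$ to replace $x$ by $x-\chi_u+\chi_v\in A$. Otherwise, use (B-EXC) for $y',y$ to replace $y$ by $y+\chi_u-\chi_v\in B$. Either way the new pair is closer to $(x',y')$, and its difference is

$$\hat z=z-\chi_u+\chi_v,\qquad v\neq u.$$

Since $u\in X$, we have $\hat z(X)\le z(X)\le0$. In passing from $e(z)$ to $e(\hat z)$, the contribution of $u$ drops by one. The contribution of $v$ rises by at most one, and does not rise if $v=w$. The minimality of $e(z)$ therefore forces $\hat z\in D_0$ and $v\ne w$. But then $\hat z(w)=z(w)<0$, contradicting the choice of $(x,y)$. □

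**Remark 3.1** The statement corresponds to [12, Theorem 3.6], which is deduced there from Frank's theorem [5]. Choosing one pair nearest to another is a standard device in proofs that matroid union yields a matroid; compare [16, Chapter 42]. Here it is combined with the choice (3.1), which supplies the separating set directly. □

### 3.2 Duality theorem

**Theorem 3.2 (Fenchel-type Duality [12, Theorem 5.2])** *Let $f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ be M-convex and $g:\mathbf Z^V\to\mathbf Z\cup\{-\infty\}$ be M-concave, and assume (1.2). Then (1.1) holds. When its value is finite, the two sides are attained in $\operatorname{dom}f\cap\operatorname{dom}g$ and $\operatorname{dom}f^\bullet\cap\operatorname{dom}g^\circ$, respectively.*

(Proof) The dual objective is

$$\Phi(p)=g^\circ(p)-f^\bullet(p)=\inf f[-p]-\sup g[-p].$$

For all $x$ and $p$,

$$f(x)-g(x)=f[-p](x)-g[-p](x)\ge\Phi(p).\tag{3.2}$$

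Call $(x,p)$ *tight* if equality holds. This happens exactly when $x$ minimizes $f[-p]$ and maximizes $g[-p]$. A tight pair attains both sides of (1.1), with the same finite value.

*Claim 1: If $\sup\Phi$ is finite, a tight pair exists.*

Let $p$ maximize $\Phi$. Since $\Phi(p)$ is finite, $A=\operatorname{argmin}f[-p]$ and $B=\operatorname{argmax}g[-p]$ are nonempty, and hence M-convex. Suppose they are disjoint. Lemma 3.1 gives $q=\pm\chi_X$ with $\langle q,b-a\rangle\ge1$ for all $a\in A$ and $b\in B$.

Let $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$. Apply Lemma 2.2 to $f[-p]$ with $q$, and to $-(g[-p])$ with $-q$. We obtain $a\in A$ and $b\in B$ with

$$\begin{aligned}f[-p-q](x)-g[-p-q](y)&\ge f[-p-q](a)-g[-p-q](b)\\&=\Phi(p)+\langle q,b-a\rangle\ \ge\ \Phi(p)+1.\end{aligned}$$

Thus $\Phi(p+q)\ge\Phi(p)+1$, a contradiction. So there is $x\in A\cap B$, and $(x,p)$ is tight.

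*Claim 2: If $x^*$ minimizes $f-g$ with a finite value, then $(x^*,p)$ is tight for some $p$.*

Restrict $f$ and $g$ to the box $N=\{x\mid |x(v)-x^*(v)|\le1\ (v\in V)\}$. The dual objective of the restricted pair is finite everywhere, and it is bounded above by $f(x^*)-g(x^*)$. Claim 1 gives a tight pair $(x,p)$ for the restrictions. As $x^*$ is optimal, $(x^*,p)$ is tight for them as well. So $x^*$ minimizes $f[-p]$ and maximizes $g[-p]$ on $N$. Since $N$ contains every $x^*-\chi_u+\chi_v$, Lemma 2.1 shows that the same holds on $\mathbf Z^V$.

The claims prove the theorem if either side of (1.1) is finite. If both are infinite, (3.2) shows that they can differ only when the left side is $+\infty$ and the right side is $-\infty$. This is the case excluded by (1.2). □

# Part II: Conjugacy and Consequences

## 4 M-convex and L-convex Functions

Write $\mathbf 1=\chi_V$, and let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A function $g:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ with $\operatorname{dom}g\ne\emptyset$ is *L-convex* if, for some $r\in\mathbf Z$ and all $p,q$,

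$$g(p\vee q)+g(p\wedge q)\le g(p)+g(q),\qquad g(p+\mathbf 1)=g(p)+r.$$

Its negative is called *L-concave*. The following theorem is proved in the next two subsections.

**Theorem 4.1 (Conjugacy [12, Theorem 4.24(2)])**

*(1) If $f$ is M-convex, then $f^\bullet$ is L-convex and $f^{\bullet\bullet}=f$.*

*(2) If $g$ is L-convex, then $g^\bullet$ is M-convex and $g^{\bullet\bullet}=g$.*

### 4.1 Conjugates of M-convex functions

(Proof of Theorem 4.1(1)) The function $g=-\delta_{\{x\}}$ is M-concave, with $g^\circ(p)=\langle p,x\rangle$. For this $g$, formula (1.1) reads $f(x)=f^{\bullet\bullet}(x)$. Theorem 3.2 gives this for $x\in\operatorname{dom}f$, which shows that $\operatorname{dom}f^\bullet\ne\emptyset$. The second alternative of (1.2) then gives it for every $x$.

We have $f^\bullet(p+\mathbf 1)=f^\bullet(p)+r$, where $r$ is the value of $x(V)$ on $\operatorname{dom}f$.

For submodularity, first let $\operatorname{dom}f$ be finite, so that $f^\bullet$ is finite everywhere. For $u\ne v$, Lemma 2.2 gives a common minimizer $a$ of $f[-p]$ and $f[-p-\chi_u-\chi_v]$. Hence

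$$\begin{aligned}f^\bullet(p)+f^\bullet(p+\chi_u+\chi_v)&=\langle p+\chi_u,a\rangle+\langle p+\chi_v,a\rangle-2f(a)\\&\le f^\bullet(p+\chi_u)+f^\bullet(p+\chi_v).\end{aligned}\tag{4.1}$$

Given $p$ and $q$, take increasing paths of unit steps from $p\wedge q$ to $p$ and from $p\wedge q$ to $q$. They use disjoint sets of coordinates. The sum of (4.1) over the squares of the grid they span telescopes to the submodular inequality.

In general, let $f_k$ be the restriction of $f$ to $[-k,k]^V$, for large $k$. Then $f_k^\bullet$ increases pointwise to $f^\bullet$, and the inequality passes to the limit. □

### 4.2 Conjugates of L-convex functions

We begin with the counterpart of Lemma 2.1.

**Lemma 4.2** *Let $g$ be L-convex with $r=0$. If $p\in\operatorname{dom}g$ is not a minimizer, then $g(p+\chi_X)<g(p)$ for some $X\subseteq V$.*

(Proof) Choose $q$ with $g(q)<g(p)$ so that the spread $\max_v(q-p)(v)-\min_v(q-p)(v)$ is minimum. The spread is positive, since $r=0$. Adding a multiple of $\mathbf 1$ to $q$, assume that $\min_v(q-p)(v)=0$. The vector $q\vee(p+\mathbf 1)$ gives a smaller spread, so its value is at least $g(p)=g(p+\mathbf 1)$. Submodularity yields $g(q\wedge(p+\mathbf 1))\le g(q)<g(p)$, and $q\wedge(p+\mathbf 1)$ has the form $p+\chi_X$. □

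**Lemma 4.3** *If $g$ is L-convex, then $\operatorname{dom}g^\bullet\neq\emptyset$ and $g^{\bullet\bullet}=g$.*

(Proof) The inequality $g^{\bullet\bullet}\le g$ holds by definition.

Let $p\in\operatorname{dom}g$. The set function $\rho(X)=g(p+\chi_X)-g(p)$ is submodular. Take a maximal chain $\emptyset=X_0\subsetneq\dots\subsetneq X_m=V$ in $\operatorname{dom}\rho$, and an integer vector $x$ with $x(X_i)=\rho(X_i)$ for all $i$. Then $\sigma(X)=\rho(X)-x(X)$ is submodular and vanishes on the chain.

For nonempty $X\in\operatorname{dom}\rho$, let $i$ be least with $X\subseteq X_i$. Maximality of the chain gives $X\cup X_{i-1}=X_i$, so $\sigma(X)\ge\sigma(X\cap X_{i-1})$. Induction on $|X|$ gives $\sigma\ge0$. Since $x(V)=r$, Lemma 4.2 applies to $g[-x]$ and shows that $p$ minimizes it. Thus $x\in\operatorname{dom}g^\bullet$ and $g^{\bullet\bullet}(p)\ge\langle p,x\rangle-g^\bullet(x)=g(p)$.

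Now let $p\notin\operatorname{dom}g$. We claim that some $d=\chi_v-\chi_u$ satisfies

$$\langle q,d\rangle\le\langle p,d\rangle-1\qquad(q\in\operatorname{dom}g).\tag{4.2}$$

The set $\operatorname{dom}g$ is closed under $\vee$, $\wedge$ and addition of $\pm\mathbf 1$. If the claim failed, then for all $u,v$ it would contain a vector $q_{uv}$ with $q_{uv}(u)=p(u)$ and $q_{uv}(v)\ge p(v)$. It would then contain $\bigwedge_u\bigvee_vq_{uv}=p$, a contradiction.

For $x\in\operatorname{dom}g^\bullet$ and integers $k\ge0$, (4.2) gives

$$g^{\bullet\bullet}(p)\ge\langle p,x+kd\rangle-g^\bullet(x+kd)\ge\langle p,x\rangle-g^\bullet(x)+k.$$

Hence $g^{\bullet\bullet}(p)=+\infty$. □

(Proof of Theorem 4.1(2)) It remains to verify (M-EXC) for $f=g^\bullet$. Let $x,y\in\operatorname{dom}f$ and $u\in\operatorname{supp}^+(x-y)$. As $g[-x]$ and $g[-y]$ are bounded below, $x(V)=y(V)=r$. In particular $S=\operatorname{supp}^-(x-y)$ is nonempty. The sets $P=\operatorname{argmin}g[-x]$ and $Q=\operatorname{argmin}g[-y]$ are nonempty, and are closed under $\vee$, $\wedge$ and addition of $\pm\mathbf 1$.

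For $v\in S$ and $d=\chi_v-\chi_u$, we have $f(x+d)=\sup_p\{\langle p,d\rangle-g[-x](p)\}$. A step from Lemma 4.2 lowers $g[-x]$ by at least one and changes $\langle p,d\rangle$ by at most one. The supremum may therefore be restricted to $P$. Arguing likewise for $y$, we obtain

$$f(x+d)=f(x)+\sup_{p\in P}\langle p,d\rangle,\qquad f(y-d)=f(y)-\inf_{q\in Q}\langle q,d\rangle.$$

Suppose that the exchange inequality fails for every $v\in S$. Then there are $p_v\in P$ and $q_v\in Q$ with $\langle p_v-q_v,\chi_v-\chi_u\rangle\ge1$. Shift them so that $p_v(u)=0$ and $q_v(u)=1$, which gives $p_v(v)\ge q_v(v)$. Put $p=\bigvee_{v\in S}p_v\in P$ and $q=\bigwedge_{v\in S}q_v\in Q$.

The vector $s=(p\vee q)-p=q-(p\wedge q)$ is nonnegative, vanishes on $S$, and has $s(u)=1$. So $\langle s,x-y\rangle\ge1$. By submodularity,

$$g[-x](p\vee q)+g[-y](p\wedge q)\le g[-x](p)+g[-y](q)-\langle s,x-y\rangle.$$

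This contradicts $p\in P$ and $q\in Q$. □

**Remark 4.1** The ideas in this subsection are known. Lemma 4.2 is the L-optimality criterion [13, Chapter 7], and the chain in Lemma 4.3 is Edmonds' greedy construction [3]. The last lattice argument adapts the proof of conjugacy in real variables; see [13, Chapter 8] and Murota–Shioura [15]. Integer descent steps take the place of directional derivatives, so no convex extension is needed. □

## 5 Consequences of the Duality

### 5.1 Intersection and separation theorems

**Theorem 5.1 ([12, Theorem 5.1])** *Let $f_1,f_2$ be M-convex. A point $x^*\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ minimizes $f_1+f_2$ if and only if it minimizes both $f_1[-p]$ and $f_2[+p]$ for some $p\in\mathbf Z^V$.*

(Proof) Sufficiency follows by addition. Necessity is Claim 2 in the proof of Theorem 3.2, with $f=f_1$ and $g=-f_2$. □

**Theorem 5.2 (M- and L-Separation [12, Theorems 5.3 and 5.4])** *Let $f$ and $-g$ be both M-convex or both L-convex, and assume (1.2). Then (1.1) holds. If moreover $f\ge g$ on $\mathbf Z^V$, there are $\alpha\in\mathbf Z$ and $p\in\mathbf Z^V$ with*

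$$f(x)\ge\alpha+\langle p,x\rangle\ge g(x)\qquad(x\in\mathbf Z^V).$$

(Proof) In the M-convex case, (1.1) is Theorem 3.2. In the L-convex case, note that $g^\circ(p)=-(-g)^\bullet(-p)$ and that negating the argument preserves (M-EXC). By Theorem 4.1, $f^\bullet$ is M-convex, $g^\circ$ is M-concave, $f^{\bullet\bullet}=f$ and $g^{\circ\circ}=g$. Theorem 3.2 for $(f^\bullet,g^\circ)$ gives (1.1) after a change of sign.

If $f\ge g$, the left side of (1.1) is nonnegative, possibly $+\infty$. Hence $\inf f[-p]\ge\sup g[-p]$ for some $p$. Both numbers are then finite, and $\alpha=\inf f[-p]$ works. □

### 5.2 Lagrange duality

Consider the minimization of an M-convex function $c$ over an M-convex set $B$. Let $h$ be identically zero, or M-convex with $h(0)=0$. The optimal value function and the augmented Lagrange dual objective of [12, Section 6.3] are

$$\varphi(z)=\inf_x\{c(x)+\delta_B(x+z)+h(z)\},\qquad\psi(y)=\inf_z\{\varphi(z)+\langle y,z\rangle\}.$$

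Let $\partial_{\mathbf Z}\varphi(0)$ be the set of integer vectors $p$ with $\varphi(z)\ge\varphi(0)+\langle p,z\rangle$ for all $z$.

**Theorem 5.3 (Strong Duality [12, Theorem 6.10])** *For $c$, $B$ and $h$ as above, suppose that $\varphi(0)=\inf_{x\in B}c(x)$ is finite. Then $\max\psi=\varphi^{\bullet\bullet}(0)=\varphi(0)$ and $\operatorname{argmax}\psi=-\partial_{\mathbf Z}\varphi(0)$.*

(Proof) By definition, $\psi(y)=-\varphi^\bullet(-y)$, so $\sup\psi=\varphi^{\bullet\bullet}(0)$. Also $\psi(y)\le\varphi(0)$, with equality exactly when $-y\in\partial_{\mathbf Z}\varphi(0)$. It suffices to find one such $y$.

Theorem 3.2 for $c$ and $-\delta_B$ gives $p$ with

$$c(x)+\delta_B(x+z)+\langle p,z\rangle\ge\varphi(0)\qquad(x,z\in\mathbf Z^V).$$

There is also $s$ with $h(z)-\langle s,z\rangle\ge0$ for all $z$. For $h\equiv0$ take $s=0$. Otherwise $h^{\bullet\bullet}(0)=0$ by Theorem 4.1, and we take $s$ attaining this supremum. Adding the two inequalities gives $\psi(p-s)\ge\varphi(0)$. □

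## 6 Concluding Remarks

**Remark 6.1** We have followed [12] in taking function values to be integers. The argument also proves Theorem 5.1 for real-valued functions on $\mathbf Z^V$ satisfying (M-EXC), with $p\in\mathbf R^V$. Lemmas 2.1 and 3.1 are unchanged, and Claim 2 uses Claim 1 only for finite domains. There $\Phi$ is a minimum of finitely many affine functions and is bounded above, so it has a maximizer $p\in\mathbf R^V$. If $A\cap B=\emptyset$, then $\Phi(p+\varepsilon q)>\Phi(p)$ for small $\varepsilon>0$, which is the required contradiction. □

**Remark 6.2** The polyhedral results of [12], such as its descriptions of convex extensions and real subdifferentials, are neither used nor reproved here. The proof also gives no polynomial bound on the time needed to find a tight pair. □
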